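\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cN}{\mathcal N}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}

\begin{document}
\title{The minimax rate of mixed membership community detection\\ in strong and weak signal networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for spectral methods under the degree-corrected mixed membership (DCMM) model need a gap after the $K$-th eigenvalue, and weak signal networks have no such gap. We determine, up to constants, the minimax Frobenius risk of membership estimation with or without a gap. The result covers $K\le\sqrt n$ balanced communities with a constant fraction of pure nodes, sparse networks and severe degree heterogeneity. Besides a parametric regime, the rate has a regime governed by the simplex constraint and a term caused by the unknown degree parameters. It is attained by an adaptive estimator, Mixed-BC, which can be consistent when the $K$-th and $(K+1)$-th eigenvalues are asymptotically equal in magnitude. Mixed-BC uses exhaustive search. Above the spectral threshold and in the absence of hubs, a polynomial-time version has the same rate.
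\end{abstract}

\section{Introduction}
Mixed membership community detection asks for the weight that each node of a network puts on each of $K$ communities \cite{MMSB,AGHK,MSC,OCCAM}. The data are the symmetric $n\times n$ adjacency matrix $A$, and the target is the $n\times K$ matrix $\Pi$ of weights. Most methods with guarantees start from $K$ leading eigenvectors. Jin, Ke and Luo \cite{SCOREplus} noticed that in some real networks these eigenvectors are not separated from the rest of the spectrum. We use the following version of their notion, due to Qing and Wang \cite{QW}.

\begin{defin}\label{weak}
Order the eigenvalues $\hat\lambda_1,\hat\lambda_2,\dots$ of $A$, or of its regularized Laplacian $L_\tau$, by decreasing magnitude. The network has weak signal if $|\hat\lambda_{K+1}|\ge0.9|\hat\lambda_K|$.
\end{defin}

Qing and Wang designed Mixed-ISC for such networks. Their main theorem bounds $\|\hat\Pi-\Pi\|_F/\sqrt n$ under the DCMM model when each community contains a constant fraction of pure nodes. The bound involves four quantities whose orders are left open, and it assumes that a population $K$-medians problem is well behaved. It also rests on the Davis--Kahan theorem, which is uninformative on weak signal networks (Section \ref{sec:weak}).

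Sharper results are known when the signal is strong. For bounded $K$ and comparable degrees, the optimal rate follows from \cite{JK,JKL}. Related optimality results for the mixing matrix and for multilayer networks are in \cite{NP,PA}. The closest work is that of Ke and Wang \cite{KW}, who found the minimax $\ell_1$ rate under severe degree heterogeneity up to a factor $\sqrt{\log n}$. To compare, suppose that all degree parameters have the order of their mean $\bar\theta$, let $\beta$ be the smallest singular value of the mixing matrix $P$, and put $\bar\sigma^2=K/(n\bar\theta^2\beta^2)$. Theorem 3.2 of \cite{KW} requires $K^2\bar\sigma^2\log n\to0$, and then gives at best $\|\hat\Pi-\Pi\|_F^2/n\lesssim K^2\bar\sigma^2\log n$. When the entries of $P$ are of constant order, the eigengap disappears at $K\bar\sigma^2\asymp1$, which we call the spectral threshold. Hopkins and Steurer \cite{HS} obtain nontrivial correlation down to a threshold of this kind for Dirichlet memberships without degree correction. Recovery beyond the threshold is known for block models without mixing \cite{AS,BMNN,ZZ}.

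We prove that the minimax value of $\E\|\hat\Pi-\Pi\|_F^2/n$ has the order
\begin{equation}\label{intro}
\min\Big\{1,\ K\bar\sigma^2,\ \bar\sigma\sqrt{\log(e+K\bar\sigma)}+\kappa\bar\sigma^2\Big\},
\end{equation}
where $\kappa\in[1,K]$ is an upper bound on $\beta^2\|P^{-1}\one\|^2$. For heterogeneous degrees, \eqref{intro} is averaged over node-specific noise levels. This goes beyond the work above in three ways.
\begin{itemize}
\item The upper and lower bounds agree up to constants in $n$, $K$, $\beta$, $\kappa$ and the degrees. The upper bound is smaller than the one implied by \cite{KW} by a factor of order at least $K\log n$.
\item No signal strength is assumed. With comparable degrees, consistency is possible if and only if $n\bar\theta^2\beta^2\gg K(\kappa+\log K)$, whereas \cite{KW} needs $n\bar\theta^2\beta^2\gg K^3\log n$.
\item The rate tells when the spectral threshold can be crossed. This is possible exactly when $\kappa=o(K)$. Otherwise the unknown degree parameters make it a barrier for every method.
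\end{itemize}

Section \ref{sec:model} gives the model and Section \ref{sec:method} the estimator. The bounds are stated in Section \ref{sec:main} and applied to weak signal networks in Section \ref{sec:weak}. Section \ref{sec:disc} lists what remains open. The proofs are in the appendix.

\section{Settings and Model}\label{sec:model}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $M'$ for the transpose. The $k$-th row of $M$, read as a vector, is $M_k$. The probability simplex in $\mathbb R^K$ is $\Delta$, its vertices are $e_1,\dots,e_K$, and $\one$ is a vector of ones. For nonnegative arrays of the same size, let
\[
h^2(R,\tilde R)=\sum_{k,l}\Big(\sqrt{R_{kl}}-\sqrt{\tilde R_{kl}}\Big)^2 .
\]
A constant $c_0\in(0,1/20]$ is fixed throughout. The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $c_0$.

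In the DCMM model \cite{JKL}, node $i$ has a degree parameter $\theta_i>0$ and a membership vector $\pi_i\in\Delta$, the $i$-th row of $\Pi$. The mixing matrix $P$ is symmetric, nonnegative and nonsingular, with unit diagonal for identifiability. Put
\[
\Theta=\diag(\theta),\qquad X=\Theta\Pi,\qquad \Omega=XPX'\in[0,1]^{n\times n}.
\]
The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}$, and $A_{ii}=0$. Let $\cN_k=\{i:\pi_i=e_k\}$. We always assume $2\le K\le\sqrt n$. The loss is
\[
\mathcal L(\hat\Pi,\Pi)=\min_O\frac1n\|\hat\Pi-\Pi O\|_F^2,
\]
where $O$ ranges over permutation matrices.

\begin{defin}
A triple $(P,\Theta,\Pi)$ on a node set $V$ is $c$-regular if, for all $k$ and $l$,
\begin{align}
&|\cN_k|\ge\frac{c|V|}K,\qquad \sum_{i\in\cN_k}\theta_i\ge\frac{c\|\theta\|_1}K,\label{a1}\\
&\sum_i\pi_i(k)\le\frac{|V|}{cK},\qquad\sum_i\theta_i\pi_i(k)\le\frac{\|\theta\|_1}{cK},\qquad (P\one)_k\ge c(P\one)_l,\label{a2}
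\end{align}
and all entries of $\theta$ and $P$ are at most $1/c$.
\end{defin}

Condition \eqref{a1} is the pure node assumption of \cite{QW}, scaled for growing $K$ and with $\theta_i$ in place of $\theta_i^2$. The balance condition \eqref{a2} is automatic for bounded $K$. The matrix $P$ may be indefinite, and no lower bound on the individual $\theta_i$ is imposed.

\section{Methodology}\label{sec:method}
The estimator Mixed-BC is built from block counts. Its input is $A$, $K$ and $c_0$. Assign the nodes independently and uniformly to three folds $V_1,V_2,V_3$. For $V=V_1$ and for $V=V_2$, we use $A_{VV}$ to compute a \emph{decoder} $(H,\zeta)\in\mathbb R^{K\times V}\times\mathbb R^V$. For a node $i\notin V$, the vector $HA_{Vi}$ will estimate $\theta_i\pi_i$ and the number $\zeta'A_{Vi}$ will estimate $\theta_i$. If a step cannot be carried out, the decoder is set to zero.

Let $\cZ_V$ be the set of nonnegative $V\times K$ matrices with row sums at most one, and put $\ell(Z)=\sum_{i,k}Z_{ik}\log k$.

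\medskip
$\bullet$ \texttt{Block Counts (BC) step}:

1. Call a $(c_0/4)$-regular triple $(\hat P,\hat\Theta,\hat\Pi)$ on $V$ a \emph{candidate} if its mean matrix $\hat\Omega$ satisfies
\begin{align}
h^2(Z'A_{VV}\tilde Z,\ Z'\hat\Omega\tilde Z)&\le20\{n+\ell(Z)+\ell(\tilde Z)\}&&\text{for all }Z,\tilde Z\in\cZ_V,\label{t1}\\
h^2(f'A_{VV}\one,\ f'\hat\Omega\one)&\le20\{n/K+\|f\|_1\log K\}&&\text{for all }f\in[0,1]^V.\label{t2}
\end{align}
For a candidate with pure sets $\hat\cN_k$, define $\hat F_{ik}=1\{i\in\hat\cN_k\}/\sum_{j\in\hat\cN_k}\hat\theta_j$.

2. Take a candidate that minimizes $\|\hat P^{-1}\|$ within a factor two, and set $H=\hat P^{-1}\hat F'$. Take a possibly different candidate that minimizes $\|\hat P^{-1}\one\|$ within a factor two, and set $\zeta=\hat F\hat P^{-1}\one$.

\medskip
$\bullet$ \texttt{Membership Reconstruction (MR) step}:

3. For $a=1,2$ and $i\notin V_a$, use the decoder of $V=V_a$ and let $\hat\pi_i^{(a)}$ be the Euclidean projection of $HA_{Vi}/\zeta'A_{Vi}$ onto $\Delta$. If $\zeta'A_{Vi}\le0$, use $\one/K$ instead.

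4. Permute the columns of $\hat\Pi^{(2)}$ to minimize its Frobenius distance to $\hat\Pi^{(1)}$ on $V_3$. Output $\hat\Pi^{(1)}$ on $V_2\cup V_3$ and the permuted $\hat\Pi^{(2)}$ on $V_1$.

\medskip
The BC step is an exhaustive search. For strong signals it can be replaced by the next step, which takes one eigendecomposition and polynomially many semidefinite, quadratic and linear programs. Its constants $C_1,c_1,r,\delta$ depend only on $c_0$ and are chosen in the proof of Lemma \ref{lem:SD}.

\medskip
$\bullet$ \texttt{Spectral Decoder (SD) step}:

S1. Split $V$ into $S$ and $T$ by fair coins, and put $m=n/K$. In $A_{SS}$, delete the edges at all nodes whose degree exceeds $C_1$ times the average. Let $\hat U$ hold the $K$ leading eigenvectors of the resulting matrix $\tilde A$. Find $G\in\mathbb R^{K\times S}$ minimizing $\|G\|+\sqrt m\max_j\|Ge_j\|$ subject to $\|G\tilde A-\hat U'\|\le1/4$.

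S2. Put $Y=GA_{ST}/\sqrt m$, with columns $y_j$, and put $d=A_{TS}\one$, $v=c_1d'\one/K$ and
\[
\cF=\{f\in[0,1]^T:\ \|f\|_1\le m/c_0,\ d'f=v\}.
\]
For $d_j>0$, let $q_j$ be the projection of $vy_j/d_j$ onto $Y\cF$. Call $q_j$ a \emph{loner} if its distance to $\mathrm{conv}\{q_l:\|q_l-q_j\|>r\}$ exceeds $2\delta$. Take a maximal set $\{p_1,\dots,p_K\}$ of loners with pairwise distances above $3r$. Let $a_k$ be the unit vector pointing to $p_k$ from its projection onto $\mathrm{conv}\{p_l:l\ne k\}$.

S3. Among $Z\in\cZ_T$ with columns $f_1,\dots,f_K\in\cF$, minimize $\max_k\max_{f\in\cF}a_k'Y(f-f_k)$. With $R=Z'A_{TT}Z$, set $H=\diag(R)^{1/2}R^{-1}Z'$ and $\zeta=H'\one$, both extended by zero on $S$.

\medskip
Several ingredients come from earlier work.
\begin{itemize}
\item The BC step is a minimum distance method in the spirit of Yatracos \cite{Yat}. Uniform control of block sums at the cost $n\log K+K^2$ is familiar from graphon estimation \cite{GLZ}. Decoding a node from its edges to another fold is used in \cite{AGHK}.
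\item The set $Y\cF$ is a degree-weighted form of the subset smoothed polytope of Bhattacharyya and Kannan \cite{BK}. The loner test is due to Arora, Ge, Kannan and Moitra \cite{AGKM}. The trimming in S1 follows \cite{LLV}.
\item The gain from the projection in step 3 is the $\ell_1$-ball phenomenon of Donoho and Johnstone \cite{DJ}.
\end{itemize}

\section{Main results}\label{sec:main}
Throughout this section the true triple is $c_0$-regular, and $\beta\in(0,1/2]$ and $\kappa\in[1,K]$ are any numbers such that
\begin{equation}\label{a3}
\|P^{-1}\|\le1/\beta,\qquad\|P^{-1}\one\|\le\sqrt\kappa/\beta .
\end{equation}
The choice $\kappa=K$ is always allowed, and $\kappa=1$ is allowed for $P=(1-\beta)\one\one'+\beta I$. Define
\[
\bar\theta=\frac{\|\theta\|_1}n,\quad \mu=\frac{\|\theta\|_1}K,\quad \sigma_i^2=\frac1{\beta^2\mu\theta_i},\quad \bar\sigma^2=\frac1{\beta^2\mu\bar\theta},\quad \epsilon^2=(\kappa+\log K)\bar\sigma^2,
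\]
\[
\psi(\sigma)=\min\big\{1,K\sigma^2,\sigma\sqrt{\log(e+K\sigma)}\big\},\quad
\Psi(\sigma)=\psi(\sigma)+\min\{1,\kappa\sigma^2\},\quad
\cR_n(\theta)=\frac1n\sum_{i=1}^n\Psi(\sigma_i).
\]
Note that $\Psi(\bar\sigma)$ has the order \eqref{intro}. The first lemma shows that the truth passes the tests.

\begin{lem}\label{lem:H}
Fix a node set $V$. With probability at least $1-5e^{-n/K}$, the matrix $\hat\Omega=\Omega_{VV}$ satisfies \eqref{t1} and \eqref{t2}. For each fixed $Z\in\cZ_V$, we have $h^2(Z'A_{VV}Z,Z'\Omega_{VV}Z)\le11n$ with probability at least $1-e^{-n}$.
\end{lem}

Call a decoder on $V$ \emph{accurate} if, for some permutation matrix $O$,
\begin{gather}
\max_k\sum_j\theta_jH_{kj}^2\lesssim\frac1{\beta^2\mu},\qquad\max_{k,j}|H_{kj}|\lesssim\frac1{\beta\mu},\qquad\sum_j\theta_j\zeta_j^2\lesssim\frac{\kappa+\log K}{\beta^2\mu},\label{d1}\\
\|HX_VP-O\|_F^2+\|PX_V'\zeta-\one\|^2\lesssim K\epsilon^2.\label{d2}
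\end{gather}
The next lemma is the core of the paper. It takes the place of the Davis--Kahan theorem and uses the nonnegativity of memberships instead of an eigengap. Here $c_*>0$ is a small constant depending only on $c_0$.

\begin{lem}\label{lem:BC}
If $\epsilon^2\le 2c_*$, the BC step returns an accurate decoder with probability $1-O(1/n)$.
\end{lem}

\begin{lem}\label{lem:SD}
If $K\bar\sigma^2\le c_*$ and $\max_i\theta_i\le\bar\theta/c_0$, the SD step returns an accurate decoder with probability $1-O(1/n)$.
\end{lem}

The last lemma turns accuracy into a risk bound.

\begin{lem}\label{lem:MR}
Suppose $\epsilon\le1$. Condition on the folds and on an accurate decoder for $V_a$, with permutation $O$. Then $\sum_{i\notin V_a}\E\|\hat\pi^{(a)}_i-O\pi_i\|^2\lesssim n\cR_n(\theta)$.
\end{lem}

These lemmas give our main upper bound.

\begin{thm}\label{main}
For every $c_0$-regular DCMM model satisfying \eqref{a3}, with $2\le K\le\sqrt n$, Mixed-BC satisfies
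\[
\E\mathcal L(\hat\Pi,\Pi)\le C\,\cR_n(\theta).
\]
If $K\bar\sigma^2\le c_*$ and $\max_i\theta_i\le\bar\theta/c_0$, the same bound holds for the polynomial-time version.
\end{thm}

The bound is sharp separately for each degree profile. For $\vartheta\in(0,1]^n$, let $\mathcal Q(\vartheta,\beta,\kappa)$ be the class of $c_0$-regular triples that satisfy \eqref{a3} and $\vartheta_i/2\le\theta_i\le\vartheta_i$ for all $i$.

\begin{thm}\label{lower}
If $2\le K\le\sqrt n$ and $\|\vartheta\|_1\ge100K\max_i\vartheta_i$, then for all $\beta\in(0,1/2]$ and $\kappa\in[1,K]$,
\[
\inf_{\hat\Pi}\ \sup_{\mathcal Q(\vartheta,\beta,\kappa)}\E\mathcal L(\hat\Pi,\Pi)\asymp\cR_n(\vartheta).
\]
In particular, if all $\vartheta_i$ have the same order, the minimax risk tends to zero if and only if $\epsilon\to0$.
\end{thm}

\begin{rem}
For comparable degrees, Theorem \ref{main} and the Cauchy--Schwarz inequality give an average $\ell_1$ error $O(K\bar\sigma)$. This is the rate of \cite{KW} without the factor $\sqrt{\log n}$. Our theorem does not contain theirs, since they need only one pure node per community and bound all nodes simultaneously. We work, as \cite{QW} does, with a constant fraction of pure nodes and the Frobenius loss.
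\end{rem}

\section{Application to weak signal networks}\label{sec:weak}
Let $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$ with $D_\tau=\diag(A\one)+\tau I$. Let $\mathscr L_\tau$ be its population version, which has rank $K$ and $K$-th eigenvalue $\lambda_K$. Weyl's inequality gives $|\hat\lambda_{K+1}|\le\|L_\tau-\mathscr L_\tau\|$ and $|\hat\lambda_K|\ge|\lambda_K|-\|L_\tau-\mathscr L_\tau\|$. Weak signal for $L_\tau$ therefore forces $\|L_\tau-\mathscr L_\tau\|\ge\frac9{19}|\lambda_K|$. The eigenvector bound $\sqrt{8K}\|L_\tau-\mathscr L_\tau\|/|\lambda_K|$ behind the theorem of \cite{QW} is then at least of the trivial order $\sqrt K$. Theorem \ref{main} can still give a polynomial rate.

\begin{prop}\label{example}
Let $n=K^2\to\infty$, $\theta_i=2^{-1/2}$, $\beta=n^{-1/8}$ and $P=(1-\beta)\one\one'+\beta I$. Let $\Pi$ be any matrix for which the model is $c_0$-regular. Then $|\hat\lambda_{K+1}/\hat\lambda_K|\to1$ in probability, both for $A$ and for $L_\tau$ with any $\tau\ge0$. Nevertheless Mixed-BC satisfies $\E\mathcal L(\hat\Pi,\Pi)\lesssim n^{-1/8}\sqrt{\log n}$.
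\end{prop}

\section{Discussion}\label{sec:disc}
We have replaced the error bound of \cite{QW} by the minimax rate, in a range that includes weak signal networks. Three questions remain. First, our estimator for $K\bar\sigma^2>c_*$ is not efficient. Low-degree lower bounds for block models \cite{HS,CMSW} suggest that this cannot be avoided in general, but we prove no hardness result. Second, the polynomial-time version allows arbitrarily small degrees but not hubs. Third, the rate for $K>\sqrt n$, where the $K^2$ entries of $P$ outnumber the nodes, is not determined here.

\appendix
\section{Proofs for Mixed-BC}
We first record four elementary facts.

\emph{The rate.} We have $\min\{1,\sigma^2\log K\}\le2\psi(\sigma)$. For $\sigma\ge K^{-1/2}$ this follows from $\min\{1,x^2\}\le x$ and $\log K\le2\log(e+K\sigma)$. For smaller $\sigma$ it follows from $\sigma\log K\le1$. Moreover $\Psi(\sigma)$ is nondecreasing, $\Psi(\sigma)/\sigma^2$ is nonincreasing, and at least half of the nodes have $\theta_i\le2\bar\theta$. Hence
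\begin{equation}\label{rate}
\cR_n(\theta)\ge\Psi(\bar\sigma)/4\gtrsim\min\{1,\epsilon^2\}\gtrsim K/n .
\end{equation}
We often use the identity $n/\mu^2=K\beta^2\bar\sigma^2$.

\emph{The folds.} Suppose $\bar\sigma\le1$, so that $\mu\ge n^{1/4}$. Let $V$ contain each node independently with probability $1/3$ or $1/6$. Consider $|V|$, $\|\theta_V\|_1$ and the restrictions to $V$ of the $4K$ sums over nodes in \eqref{a1} and \eqref{a2}. Each has bounded independent terms and mean $\gtrsim n^{1/4}$. By Chernoff's bound, with probability $1-O(1/n)$ all are within a factor two of their means. The restricted model is then $(c_0/4)$-regular, with $|V|\asymp n$ and $\|\theta_V\|_1\asymp K\mu$. In the proofs of Lemmas \ref{lem:BC} and \ref{lem:SD} we condition on this event for all folds and half folds.

\emph{Variances.} If $Z\in\cZ_V$ and all entries of $Z'\theta_V$ are $O(\mu)$, Jensen's inequality gives, for every $u\in\mathbb R^K$,
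\begin{equation}\label{var}
\sum_j\theta_j(Zu)_j^2\lesssim\mu\|u\|^2,\qquad\|Zu\|_\infty\le\|u\|.
\end{equation}

\emph{Alignment.} The squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum. Thus $\|\Pi\|^2\lesssim n/K$. If $W$ contains $\gtrsim n/K$ pure nodes of each community, then $\Pi_W'\Pi_W\succeq c(n/K)I$, and so
\begin{equation}\label{align}
\|\Pi(O-\tilde O)\|_F\lesssim\|\Pi_W(O-\tilde O)\|_F\quad\text{for all }O,\tilde O.
\end{equation}

\subsection{Proof of Lemma \ref{lem:H}}
\begin{proof}
The function $(\sqrt a-\sqrt b)^2$ is jointly convex and homogeneous of degree one, hence subadditive. Let $\xi$ be a sum of independent Bernoulli variables with $\E\xi=\lambda$. Chernoff's bound and the inequality $a\log(a/\lambda)-a+\lambda\ge(\sqrt a-\sqrt\lambda)^2$ give $\Pr(h^2(\xi,\lambda)\ge x)\le2e^{-x}$. Therefore $\E e^{h^2(\xi,\lambda)/2}\le3$.

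Write $A_{VV}=U+U'$ with $U$ strictly upper triangular. The vertices of $\cZ_V$ are its $0/1$ matrices. For vertices $Z,\tilde Z$, the entries of $Z'U\tilde Z$ are independent sums of the above type. So
\begin{equation}\label{mgf}
\E\exp\{h^2(Z'U\tilde Z,Z'(\E U)\tilde Z)/2\}\le3^{K^2}\le e^{3n/2},
\end{equation}
and this $h^2$ exceeds $2x+3n$ with probability at most $e^{-x}$. The sum of $e^{-2\ell(Z)}$ over vertices is at most $(1+\sum_kk^{-2})^n\le e^n$. Taking $x=3n+2\ell(Z)+2\ell(\tilde Z)$, we find that with probability at least $1-e^{-n}$ it is at most $9n+4\ell(Z)+4\ell(\tilde Z)$ for all pairs of vertices. The same then holds for $U'$. The diagonal of $\Omega$ adds at most $n$. Subadditivity gives \eqref{t1} for vertices, and convexity in each of $Z$ and $\tilde Z$ extends it to $\cZ_V$.

For $f\in\{0,1\}^V$, apply the scalar tail bound to $f'U\one$ and $f'U'\one$ with $x=2n/K+\|f\|_1\log K$. Since $\sum_fK^{-\|f\|_1}\le e^{n/K}$, the total failure probability is at most $4e^{-n/K}$. The diagonal adds at most $\|f\|_1$, and convexity gives \eqref{t2}.

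Finally, a fixed $Z$ is the mean of a random vertex. Using two independent copies of that vertex and Jensen's inequality, \eqref{mgf} holds for the pair $(Z,Z)$. Take $x=n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:BC}}
\begin{proof}
All node-indexed objects are restricted to $V$. Work on the event of Lemma \ref{lem:H}, on which the truth is a candidate. Fix any candidate. By the triangle inequality for $h$, \eqref{t1} and \eqref{t2} hold with $\Omega$ in place of $A_{VV}$ and $80$ in place of $20$. We use them in this form.

Define $F$ from the truth as $\hat F$ is defined from the candidate. Put $\hat X=\hat\Theta\hat\Pi$, $\nu=c_0\|\theta_V\|_1/(4K)\asymp\mu$ and $\hat\nu=c_0\|\hat\theta\|_1/(4K)$. Then $F'X=\hat F'\hat X=I$, and $\nu F$ and $\hat\nu\hat F$ lie in $\cZ_V$. Let
\[
M=\hat F'X,\qquad\hat M=F'\hat X,\qquad\gamma^2=\frac{n\log K}{\mu^2}\le K\beta^2\epsilon^2 .
\]

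\emph{Step 1: the nonnegative matrices $M$ and $\hat M$ have bounded row and column sums.} Take $Z=\hat\nu\hat F$. The diagonal entries of $Z'\hat\Omega Z$ equal $\hat\nu^2$, while $(Z'\Omega Z)_{kk}\lesssim(Z'\theta)_k^2$ and $\sum_k(Z'\theta)_k\lesssim K\nu$. Summing square roots over the diagonal and using \eqref{t1}, we get
\[
\hat\nu\lesssim\nu+\sqrt{n\log K/K}\le\nu+\epsilon\mu .
\]
Symmetrically, $\nu\lesssim\hat\nu+\epsilon\mu$. So $\hat\nu\asymp\mu$ for small $c_*$. The column sums of $M$ are at most $(X'\one)_k/\hat\nu\lesssim1$, and likewise for $\hat M$.

Let $\alpha,\hat\alpha\ge1$ be the largest row sums of $P$ and $\hat P$. Regularity gives
\begin{equation}\label{deg}
(\Omega\one)_i\asymp\theta_i\alpha\mu,\qquad(\hat\Omega\one)_i\asymp\hat\theta_i\hat\alpha\mu .
\end{equation}
The totals have orders $K\alpha\mu^2$ and $K\hat\alpha\mu^2$, so \eqref{t2} with $f=\one$ gives $\hat\alpha\asymp\alpha$. Now take $f=\hat\nu\hat Fe_k$, for which $\|f\|_1\le|\hat\cN_k|\lesssim n/K$. Then \eqref{t2} gives
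\[
(M\one)_k\,\alpha\mu^2\asymp f'\Omega\one\lesssim f'\hat\Omega\one+n\log K/K\lesssim\alpha\mu^2 .
\]
The same argument applies to $\hat M$. Let $C_0\ge1$ bound all these row and column sums. Then also $\|M\|,\|\hat M\|\le C_0$.

\emph{Step 2: $Q=\hat MM$ is close to $I$.} The matrices $F'(\Omega-\hat\Omega)F$, $\hat F'(\Omega-\hat\Omega)\hat F$ and $\hat F'(\Omega-\hat\Omega)F$ equal
\[
E_1=P-\hat M\hat P\hat M',\qquad E_2=MPM'-\hat P,\qquad E_3=MP-\hat P\hat M'.
\]
By \eqref{t1}, each is the difference of two nonnegative matrices at $h$-distance $O(\gamma)$. By Step 1, these six matrices have entries $O(1)$ and row sums $O(\alpha)$. Write $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$. Using this entrywise, and with the Cauchy--Schwarz inequality along rows, we obtain
\[
\|E_j\|_F\lesssim\gamma,\qquad\|E_j\one\|\lesssim\sqrt\alpha\,\gamma .
\]
The matrix $E=E_1-\hat ME_3=(I-Q)P$ obeys the same bounds. Hence $\|I-Q\|_F\lesssim\gamma/\beta$. With $g=P\one$ we also have
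\[
\sum_{l\ne k}Q_{kl}g_l=(1-Q_{kk})g_k-(E\one)_k .
\]
Since $Q\ge0$ and $g_l\asymp\alpha$, the numbers $r_k=\|Q_k-e_k\|_1$ satisfy $r_k\lesssim|1-Q_{kk}|+|(E\one)_k|/\alpha$. Thus $\sum_kr_k^2\lesssim K\epsilon^2$.

\emph{Step 3: $\hat M$ is close to a permutation matrix.} Call $k$ good if $r_k<1/(8C_0^2)$, and bad otherwise. There are $O(K\epsilon^2)$ bad indices. Let $k$ be good. Since $\sum_l\hat M_{kl}M_{lk}\ge3/4$, the indices $l$ with $M_{lk}\ge1/(4C_0)$ contribute at least $1/2$ to this sum. Their total weight $\sum\hat M_{kl}$ is therefore at least $1/(2C_0)$. As $\sum_l\hat M_{kl}\sum_{k'\ne k}M_{lk'}\le r_k$, one of them, say $l(k)$, satisfies
\[
\sum_{k'\ne k}M_{l(k)k'}\le2C_0r_k<\frac1{4C_0}\le M_{l(k)k}.
\]
So $k\mapsto l(k)$ is injective. Relabel the communities of the candidate so that $l(k)=k$ for all good $k$. This leaves $Q$ unchanged.

Put $s_k=\sum_{l\text{ bad}}\hat M_{kl}$. Step 1 gives $\sum_ks_k^2\le C_0\sum_ks_k\lesssim K\epsilon^2$. For good $l\ne k$ we have $Q_{kl}\ge\hat M_{kl}M_{ll}\ge\hat M_{kl}/(4C_0)$. Therefore, for good $k$,
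\[
\sum_{l\ne k}\hat M_{kl}\le4C_0r_k+s_k,\qquad\hat M_{kk}M_{kk}\ge1-C(r_k+s_k).
\]
The unit diagonals of $P$ and $\hat P$ give $\hat M_{kk}^2\le1+|E_1(k,k)|$ and $M_{kk}^2\le1+|E_2(k,k)|$. Together these imply
\[
\|\hat M_k-e_k\|_1\lesssim r_k+s_k+|E_1(k,k)|+|E_2(k,k)|.
\]
For bad $k$ the left side is $O(1)$. Summing squares yields
\begin{equation}\label{Mhat}
\|\hat M-I\|_F^2+\|\hat M\one-\one\|^2\lesssim K\epsilon^2 .
\end{equation}

\emph{Step 4: $\|E_3\|\lesssim\sqrt n/\mu$.} This saves a factor $\sqrt{\log K}$ over Step 2, and is the reason for the weights $\ell(Z)$. Let $u,\tilde u\ge0$ have norms at most $\sqrt K$. Put $a_l=\max\{1,\lceil u_l\rceil\}\le K$, so that $\sum_la_l^2\le4K$. Let $J$ be the $K\times K$ matrix with entries $J(l,a_l)=u_l/a_l$ and zeros elsewhere. Then $u=J(1,2,\dots,K)'$. Also $\hat\nu\hat FJ\in\cZ_V$ and
\[
\ell(\hat\nu\hat FJ)\le\sum_l|\hat\cN_l|\log a_l\lesssim n .
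\]
Define $\tilde a_l$ and $\tilde J$ from $\tilde u$, so that likewise $\ell(\nu F\tilde J)\lesssim n$. By \eqref{t1}, the matrices $R=J'MP\tilde J$ and $\tilde R=J'\hat P\hat M'\tilde J$ satisfy $h(R,\tilde R)\lesssim\sqrt n/\mu$. Since $MP$ and $\hat P\hat M'$ have bounded entries,
\begin{align*}
|u'E_3\tilde u|=\Big|\sum_{a,b}ab(R_{ab}-\tilde R_{ab})\Big|
&\le h(R,\tilde R)\Big\{2\sum_{a,b}a^2b^2(R_{ab}+\tilde R_{ab})\Big\}^{1/2}\\
&\lesssim\frac{\sqrt n}\mu\Big\{\sum_la_l^2\sum_k\tilde a_k^2\Big\}^{1/2}\lesssim\frac{K\sqrt n}\mu .
\end{align*}
Splitting general vectors into positive and negative parts proves the claim.

\emph{Step 5: conclusion.} The first selected candidate has $\|\hat P^{-1}\|\le2/\beta$, and $HXP=\hat M'+\hat P^{-1}E_3$. After relabelling, \eqref{Mhat} and Step 2 give $\|HXP-I\|_F^2\lesssim K\epsilon^2$. The second has $\|\hat P^{-1}\one\|\le2\sqrt\kappa/\beta$, and $PX'\zeta=\hat M\one+E_3'\hat P^{-1}\one$ does not depend on its labelling. By \eqref{Mhat} and Step 4,
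\[
\|PX'\zeta-\one\|^2\lesssim K\epsilon^2+\frac{\kappa n}{\beta^2\mu^2}\lesssim K\epsilon^2 .
\]
This is \eqref{d2}. Finally, \eqref{d1} follows from \eqref{var} with $Z=\hat\nu\hat F$, because $Z'\theta=\hat\nu M\one$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:SD}}
We use the following result, which is Theorem 2.1 of \cite{LLV} with $r=1$.

\begin{thm}\label{llv}
Let $B$ be the adjacency matrix of a graph on $p$ nodes whose edges are independent with probabilities $p_{ij}$, and let $d_0=p\max p_{ij}$. With probability at least $1-1/p$ the following holds. If the weights of the edges at any set of at most $10p/d_0$ nodes are reduced, and the resulting matrix $\tilde B$ has maximal degree $d_1$, then $\|\tilde B-\E B\|\le C(\sqrt{d_0}+\sqrt{d_1})$.
\end{thm}

\begin{proof}[Proof of Lemma \ref{lem:SD}]
Put $N=\mu\bar\theta=\mu^2/m=1/(\beta\bar\sigma)^2$, $\eta=\sqrt K\bar\sigma\le\sqrt{c_*}$ and $\epsilon_0=\bar\sigma\sqrt{\log K}\le\eta$. Note that $N\ge K/c_*$, and that $\alpha=\max_k(P\one)_k$ satisfies $1\le\alpha\lesssim K$. Each event below has probability $1-O(1/n)$. The proof uses the independent blocks $A_{SS}$, $A_{ST}$ and $A_{TT}$ in turn, and conditions on the earlier ones.

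\emph{Step 1: the embedding.} By \eqref{deg}, the expected degrees in $S$ are $O(\alpha N)$. By \eqref{t2} with $f=\one$, the average degree is of order $\alpha N$. Apply \eqref{t2} to the indicator of the trimmed set $W$. This gives $C_1\alpha N|W|\lesssim\alpha N|W|+n/K$. For large $C_1$, we get $|W|\le Cn/(C_1KN)\le10|S|/d_0$, since $d_0\lesssim KN$. Theorem \ref{llv} yields
\[
\|\tilde A-\Omega_{SS}\|\lesssim\sqrt{KN}=\eta N\beta .
\]
All eigenvalues of $X_S'X_S$ are of order $N$. The upper bound follows from row and column sums. The lower bound follows from $\sum_{\cN_k\cap S}\theta_i^2\ge(\sum_{\cN_k\cap S}\theta_i)^2/|\cN_k|\gtrsim N$. So the pseudoinverse satisfies $\|\Omega_{SS}^+\|\lesssim1/(N\beta)$, and the projection $\mathcal P$ onto the range of $X_S$ has columns of norm $O(m^{-1/2})$.

Let $\hat\Lambda$ be the diagonal matrix of the $K$ leading eigenvalues of $\tilde A$. Their magnitudes are $\gtrsim N\beta$ by Weyl's inequality. Hence $\hat U'(I-\mathcal P)=\hat\Lambda^{-1}\hat U'(\tilde A-\Omega_{SS})(I-\mathcal P)$ has norm $O(\eta)$. It follows that $\hat U'\Omega_{SS}^+$ is feasible in S1, with objective $O(1/(N\beta))$. Therefore
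\[
\|G\|+\sqrt m\max_j\|Ge_j\|\lesssim\frac1{N\beta},\qquad\|G\Omega_{SS}-\hat U'\|\le\frac12 .
\]
Put $B=GX_SP$. Since $G\Omega_{SS}=BX_S'$, all singular values of $B$ are of order $N^{-1/2}$.

\emph{Step 2: the polytope.} We have $\E Y=BX_T'/\sqrt m$ and $\E d=X_Tg$, where $g=PX_S'\one$ has entries of order $\alpha\mu$. Let $f$ be the indicator of at most $\lceil m/c_0\rceil$ nodes, and let $a$ be a unit vector. Then $a'Yf$ is a sum of independent terms of size $O(\bar\sigma^2/m)$, with variance $O(\bar\sigma^2/m)$. Also $d'f$ is a sum of independent Bernoulli variables with total mean $O(\alpha\mu^2)$. There are $e^{O(m\log K)}$ such $f$, and the sphere has a $1/2$-net of size at most $5^K\le5^m$. Bernstein's inequality and convexity give
\begin{equation}\label{unif}
\|(Y-\E Y)f\|\lesssim\epsilon_0,\qquad|(d-\E d)'f|\lesssim\epsilon_0\alpha\mu^2
\end{equation}
for all $f\in[0,1]^T$ with $\|f\|_1\le m/c_0$. Dividing $T$ into $K$ sets of this size shows that $v\asymp c_1\alpha\mu^2$. For small $c_1$, some multiple $f_k^*$ of the indicator of $\cN_k\cap T$ lies in $\cF$. Define
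\[
\Gamma=\frac{vB\,\diag(g)^{-1}}{\sqrt m},\qquad w(f)=\frac{\diag(g)X_T'f}{g'X_T'f}\in\Delta .
\]
The singular values of $\Gamma$ lie in $[1/C_2,C_2]$ for a constant $C_2\ge1$. By \eqref{unif},
\begin{equation}\label{poly}
\|Yf-\Gamma w(f)\|\lesssim\epsilon_0\quad(f\in\cF),\qquad w(f_k^*)=e_k .
\end{equation}

\emph{Step 3: the vertices.} Set $r=1/(10C_2)$ and $\delta=r/(20C_2^2)$. By regularity and $\max_i\theta_i\lesssim\bar\theta$, the set $\cN_k\cap T$ contains at least $cm$ nodes with $\theta_j\ge c\bar\theta$. For these nodes,
\[
\frac{v\E y_j}{\E d_j}=\Gamma e_k,\qquad\frac v{\E d_j}\asymp m,\qquad\E\|y_j-\E y_j\|^2\lesssim\frac{\eta^2}{m^2},\qquad\frac{\mathrm{Var}(d_j)}{(\E d_j)^2}\lesssim\frac1N .
\]
By Chebyshev's inequality, each has $\|vy_j/d_j-\Gamma e_k\|\lesssim\eta$ with probability at least $1/2$, independently. So every community has such a node, except with probability $K2^{-cm}$. By \eqref{poly}, for small $c_*$ every $q_j$ is then within $\delta$ of $\Gamma\Delta$, and every vertex $\Gamma e_k$ is within $\delta$ of some $q_{j(k)}$.

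If $q_j$ is farther than $r+\delta$ from all vertices, it is farther than $r$ from all $q_{j(k)}$ and within $2\delta$ of their convex hull. So it is not a loner. Next, if $\|q_l-q_{j(k)}\|>r$, then $q_l$ is within $\delta$ of a point $\Gamma w$ with $w\in\Delta$ and $1-w_k\ge(r-2\delta)/(2C_2)$. This property passes to convex combinations. Their distance to $q_{j(k)}$ is thus at least $(r-2\delta)/(2C_2^2)-2\delta\ge7\delta$, and $q_{j(k)}$ is a loner.

The vertices are at least $14r$ apart. Hence S2 selects exactly one point per vertex, and after relabelling $\|p_k-\Gamma e_k\|\le1.05r$. Each vertex is at least $10r$ from the hull of the others. So, for $l\ne k$, we have $a_k'(p_k-p_l)\ge7.9r$ and $a_k'\Gamma(e_k-e_l)\ge5r$.

By \eqref{poly}, the matrix $[f_1^*,\dots,f_K^*]$ is feasible in S3 with value $O(\epsilon_0)$. The optimal columns thus satisfy $a_k'Y(f_k^*-f_k)\lesssim\epsilon_0$, which gives $1-w_k(f_k)\lesssim\epsilon_0$. Consequently $Z'X_T=DM$, where $D$ is diagonal with entries of order $\mu$ and $M-I$ is nonnegative with row sums $O(\epsilon_0)$. The column sums of $M$ are $O(1)$ because $Z\in\cZ_T$. Thus $\|M-I\|\lesssim\sqrt{\epsilon_0}$, and
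\[
\|M^{-1}\|\le2,\qquad\|M-I\|_F+\|M\one-\one\|\lesssim\sqrt K\epsilon_0 .
\]

\emph{Step 4: the decoder.} The entries of $Z'\Omega_{TT}Z=DMPM'D$ are $O(\mu^2)$, and $n\le\mu^2$. Use the last part of Lemma \ref{lem:H} and the inequality $|a-b|\le2\sqrt b\,h(a,b)+h^2(a,b)$. They give
\[
\Sigma:=D^{-1}RD^{-1}=MPM'+\Xi,\qquad\|\Xi\|_F\lesssim\sqrt n/\mu=\beta\eta .
\]
So $\|\Sigma^{-1}\|\lesssim1/\beta$. The matrix $\Lambda=\diag(\Sigma)^{1/2}$ satisfies $\|\Lambda\|\le2$ and $\|\Lambda-I\|_F\lesssim\sqrt K\epsilon_0$. Now $H=\Lambda\Sigma^{-1}D^{-1}Z'$, so
\[
HX_TP=\Lambda(I-\Sigma^{-1}\Xi)(M')^{-1},\qquad\|HX_TP-I\|_F\lesssim\sqrt K\epsilon_0 .
\]
Next, $\zeta=ZD^{-1}u$ with $u=\Sigma^{-1}\Lambda\one$. Put $u_0=(M')^{-1}P^{-1}\one$, so that $\|u_0\|\le2\sqrt\kappa/\beta$. Since $u-u_0=\Sigma^{-1}(\Lambda\one-M\one-\Xi u_0)$ and $\sqrt K\epsilon_0\le\sqrt{\log K}$, we get $\|u\|\lesssim\sqrt{\kappa+\log K}/\beta$. Finally,
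\[
PX_T'\zeta-\one=M^{-1}(\Lambda\one-M\one-\Xi u)
\]
has norm $O(\sqrt K\epsilon)$. This proves \eqref{d2}, and \eqref{d1} follows from \eqref{var}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:MR}}
\begin{proof}
Assume $O=I$ and fix $i\notin V=V_a$. The vector $A_{Vi}$ is independent of the decoder. Write
\[
HA_{Vi}/\theta_i=\pi_i+b_i+\xi,\qquad\zeta'A_{Vi}/\theta_i=1+\rho_i,
\]
where $b_i=(HX_VP-I)\pi_i$, $\E\xi=0$ and $\E\rho_i=(PX_V'\zeta-\one)'\pi_i$. By \eqref{d1}, $\mathrm{Var}(\rho_i)\lesssim(\kappa+\log K)\sigma_i^2$. Also each $\xi_k$ is a sum of independent terms of size $O(\sigma_i^2)$, with variance $O(\sigma_i^2)$.

Let $z=\hat\pi_i^{(a)}-\pi_i$, so that $\|z\|_1\le2$ and $\|z\|^2\le2$. If $|\rho_i|\le1/2$, the projection inequality gives
\[
\|z\|^2\le z'(b_i+\xi-\rho_i\pi_i)/(1+\rho_i).
\]
For $t\ge0$ we have $|z'\xi|\le2t+\|z\|\{\sum_k(|\xi_k|-t)_+^2\}^{1/2}$. Hence
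\[
\|z\|^2\lesssim\|b_i\|^2+\rho_i^2+t+\sum_k(|\xi_k|-t)_+^2 .
\]
This also holds trivially if $|\rho_i|>1/2$.

Bernstein's inequality gives $\Pr(|\xi_k|>x)\le2e^{-c\phi(x)/\sigma_i^2}$, where $\phi(x)=\min\{x,x^2\}$ is superadditive. For $t,\sigma_i\le1$, integration yields $\E(|\xi_k|-t)_+^2\lesssim\sigma_i^2e^{-ct^2/\sigma_i^2}$. Use $t=0$, or $t=\sigma_i\sqrt{\log(e+K\sigma_i)/c}$, or the bound $\|z\|^2\le2$ when $t$ or $\sigma_i$ exceeds one. We obtain
\[
\E\|z\|^2\lesssim\|b_i\|^2+(\E\rho_i)^2+\psi(\sigma_i)+\min\{1,(\kappa+\log K)\sigma_i^2\}.
\]
The last two terms are $O(\Psi(\sigma_i))$. By \eqref{d2}, the first two sum over $i$ to $O(\|\Pi\|^2K\epsilon^2)=O(n\epsilon^2)$. Now apply \eqref{rate}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
The loss is at most $2$. By \eqref{rate}, we may therefore assume $\epsilon^2\le2c_*$ and discard events of probability $O(1/n)$. Note that $K\bar\sigma^2\le c_*$ implies $\epsilon^2\le2c_*$. By Lemma \ref{lem:BC} or Lemma \ref{lem:SD}, both decoders are accurate. By Lemma \ref{lem:MR}, there are permutation matrices $O_a$ for which the errors $\mathcal E_a=\|\hat\Pi^{(a)}-\Pi O_a\|_F$, taken over the rows outside $V_a$, satisfy $\E\mathcal E_a^2\lesssim n\cR_n(\theta)$ on this event.

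The minimum in step 4 is at most $\mathcal E_1+\mathcal E_2$. So the minimizer $\hat O$ satisfies $\|\Pi_{V_3}(O_2\hat O-O_1)\|_F\le2(\mathcal E_1+\mathcal E_2)$. By \eqref{align}, $\|\hat\Pi-\Pi O_1\|_F\lesssim\mathcal E_1+\mathcal E_2$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}
\begin{proof}
The upper bound is Theorem \ref{main}, since $\cR_n(\theta)\asymp\cR_n(\vartheta)$ on the class. The last assertion follows from $\min\{1,\epsilon^2\}\lesssim\Psi(\bar\sigma)\lesssim\epsilon$. It remains to prove the lower bound. Below, $\sigma_i$ is computed from $\vartheta$.

\emph{Step 1: reductions.} Sort the nodes by decreasing $\vartheta_i$ and cut them into $b_0=\lfloor n/K\rfloor\ge100$ consecutive batches of size $K$. Leftover nodes get $\pi_i=\one/K$. In the first $\lceil b_0/2\rceil+1$ batches, the $k$-th node is pure in community $k$. The other batches are called free. Because of the sorting,
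\[
\sum_{i\in\cN_k}\vartheta_i\ge\frac{\|\vartheta\|_1}{2K}-\max_i\vartheta_i .
\]
In both constructions below, each batch puts total weight at most $2$ on each community, so $\sum_i\vartheta_i\pi_i(k)\le2(\max_i\vartheta_i+\|\vartheta\|_1/K)$. The entries of $P$ will lie in $[1/2,1]$. Hence all the models are $c_0$-regular. Any estimator can be aligned with the known pure batches, so by \eqref{align} it suffices to bound $\E\|\hat\Pi-\Pi\|_F^2$ from below.

Let $s_b$ be the smallest $\sigma_i$ in the free batch $b$. Then $n\cR_n(\vartheta)\lesssim K\sum_b\Psi(s_b)$. Indeed, the nodes outside the pure batches number at least $n/3$ and have the largest $\sigma_i$. All but the last $2K$ of them have $\sigma_i\le s_{b+1}$, where $b$ is their batch. The last $2K$ contribute at most $4K$, which is absorbed because $\Psi(s_b)\ge K/n$. So it suffices to find one prior with Bayes risk $\gtrsim K\psi(s_b)$ on each free batch, and another with Bayes risk $\gtrsim K\min\{1,\kappa s_b^2\}$.

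We use one testing bound. Let $\omega$ be uniform on a finite set, and suppose that a guess made without data succeeds with probability at most $p\le1/2$. If $1+\chi^2(\mathbb P_\omega,\mathbb P_{\omega_0})\le p^{-1/2}$ for all $\omega$ and some $\omega_0$, the Cauchy--Schwarz inequality shows that any guess succeeds with probability at most $p^{1/4}\le2^{-1/4}$. In our models $\theta_i\theta_j/2\le\Omega_{ij}\le0.6$, so
\begin{equation}\label{chi}
\log(1+\chi^2)\lesssim\sum_{i<j}\frac{(\Omega_{ij}-\tilde\Omega_{ij})^2}{\vartheta_i\vartheta_j}.
\end{equation}
We also use $\|\sum_j\vartheta_j\pi_j\pi_j'\|\lesssim\|\vartheta\|_1/K$.

\emph{Step 2: the term $\psi$.} Take $P=(1-\beta)\one\one'+\beta I$ and $\theta=\vartheta/2$. Then \eqref{a3} holds with $\kappa=1$. Consider a free batch and write $s=s_b$. For an integer $q\in[2,K]$ and a small constant $c$, put
\[
a=\lfloor K/q\rfloor,\qquad t=\min\{cs\sqrt{\log q},\ q/K\}.
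\]
Fix $a$ disjoint groups of $q$ nodes in the batch and $a$ disjoint blocks of $q$ communities. For each pair of a group and a block, draw an independent uniform bijection $\omega$ from the group to the block. A node $i$ in a group gets
\[
\pi_i=(1-at)\one/K+t\sum_\omega e_{\omega(i)},
\]
where the sum is over the $a$ bijections of its group. The other nodes of the batch get $\one/K$. Each community receives total weight at most $1+at\le2$.

Condition on all bijections, in all batches, but one. Changing it changes $q$ membership vectors, each by a vector $z_i$ with $\|z_i\|^2\le2t^2$. Put $z_i=0$ for the other nodes. The entry $\Omega_{ij}$ changes by $\beta\theta_i\theta_j(z_i'\pi_j+\tilde\pi_i'z_j)$. By \eqref{chi},
\[
\log(1+\chi^2)\lesssim qt^2/s^2\le c^2q\log q .
\]
Guess $\omega(i)$ by the largest coordinate of $\hat\pi_i$ in the block, and call the guess a success if at least $j=\lfloor q/2\rfloor+1$ values are right. A fixed map succeeds with probability at most $\binom qj(q-j)!/q!=1/j!$, and $\log j!\gtrsim q\log q$. So for small $c$ the guess fails with probability at least $1-2^{-1/4}$. Each wrong value costs at least $t^2/2$ in squared error on the coordinates of the block. Summing over the $a^2$ bijections, the Bayes risk on the batch is
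\[
\gtrsim a^2qt^2\gtrsim K\min\{Ks^2(\log q)/q,\ q/K\}.
\]
Put $L=\log(e+Ks)$. If $Ks\le2$, take $q=2$; the minimum is $\gtrsim Ks^2$. If $Ks>2$ and $s\sqrt L\le1$, take $q=\lceil Ks\sqrt L\rceil$; then $\log q\gtrsim L$ and the minimum is $\gtrsim s\sqrt L$. Otherwise take $q=K$; then $s^2\log K\gtrsim1$ and the minimum is $\gtrsim1$. In every case it is $\gtrsim\psi(s)$.

\emph{Step 3: the term $\min\{1,\kappa s^2\}$.} For $\kappa<64$ this term is $O(\psi(s))$, so assume $K\ge\kappa\ge64$. Divide the communities into three types, each of size at least $K/4$, and let $J$ be the $K\times3$ indicator matrix of the types. Put $\eta=16\beta/\sqrt{K\kappa}\le1/8$, $x=\frac{\sqrt3}2(1-\eta)$ and
\[
\Gamma=\begin{pmatrix}1&1/2&x\\1/2&1&x\\x&x&1\end{pmatrix},\qquad P=(1-\beta)J\Gamma J'+\beta I .
\]
One eigenvalue of $\Gamma$ is $1/2$. The other two have sum $5/2$ and product $3/2-2x^2\ge3\eta/2$. So $\Gamma\succeq(\eta/2)I$ and $P\succeq\beta I$. The range of $J$ is invariant under $P$ and contains $\one$, and on it the eigenvalues of $P$ are at least $K\eta/16$. Hence $\|P^{-1}\one\|\le\sqrt\kappa/\beta$, and \eqref{a3} holds.

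Let $u=J(J'J)^{-1}(1,1,-\sqrt3)'$. Since $\Gamma(1,1,-\sqrt3)'=\eta(3/2,3/2,-\sqrt3)'$,
\[
\one'u=2-\sqrt3,\qquad-7/K\le u_k\le4/K,\qquad\|Pu\|\lesssim\beta/\sqrt\kappa .
\]
Thus moving $\theta_i\pi_i$ along $u$ changes $\theta_i$ but has little effect on the edges. For the $k$-th node $i$ of a free batch, put $t=c\min\{1,\sqrt\kappa s_b\}$ with $c\le1/14$, draw an independent uniform sign $\omega_i$, and set
\[
\theta_i\pi_i=\frac34\vartheta_i\Big(\frac12e_k+\frac1{2K}\one+\omega_itu\Big).
\]
All other nodes have $\theta_i=3\vartheta_i/4$. These vectors are nonnegative, $\theta_i/\vartheta_i\in[0.73,0.77]$, and each batch puts weight at most $2$ on each community. The two possible values of $\pi_i(k)$ differ by at least $2t\{(2-\sqrt3)/2-4/K\}\ge t/8$. By \eqref{chi}, flipping $\omega_i$ with the other signs fixed gives
\[
\log(1+\chi^2)\lesssim\vartheta_it^2\frac{\|\vartheta\|_1}K\|Pu\|^2\lesssim\frac{t^2}{\kappa s_b^2}\le c^2 .
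\]
For small $c$, the testing bound with $p=1/2$ shows that node $i$ has Bayes risk $\gtrsim t^2$. Summing over the batch completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{example}}
\begin{proof}
We may take $\kappa=1$, and $\sigma_i^2=2n^{-1/4}$. The risk bound follows from Theorem \ref{main}.

Since $\Omega_{ij}\in[(1-\beta)/2,1/2]$, we can write $A=A^0-A^1$. Here $A^0$ is an Erd\H os--R\'enyi graph with edge probability $1/2$, and $A^1$ has independent edges with probabilities at most $\beta/2$. The matrix Bernstein inequality gives $\|A^1-\E A^1\|=O_P(\sqrt{n\beta\log n})$. Also $\|\beta\Pi\Pi'\|\lesssim n^{3/8}$. With $W=A^0-\E A^0$, we get
\[
\Big\|A-W-\frac{1-\beta}2\one\one'\Big\|=o_P(\sqrt n).
\]
By \cite{FK}, $\|W\|=(1+o_P(1))\sqrt n$. Together with the semicircle law, this shows that the $K+2=o(n)$ largest singular values of $W$ all equal $(1+o_P(1))\sqrt n$. By interlacing under a rank one perturbation, so do $|\hat\lambda_K|$ and $|\hat\lambda_{K+1}|$ for $A$. Finally, all degrees are $(1+o_P(1))n/2$ uniformly. So the singular values of $L_\tau$ are those of $A/(\tau+n/2)$ up to factors $1+o_P(1)$.
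\end{proof}
\end{document}
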